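\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{rem}[thm]{Remark}

\newcommand{\g}{\mathfrak g}
\newcommand{\dd}{\mathfrak d}
\newcommand{\vv}{\mathfrak v}
\newcommand{\pp}{\mathfrak p}
\newcommand{\E}{\mathcal E}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}

\title{Sliding Mode Tracking of Arbitrary Feasible Trajectories\\ for a Class of Mechanical Systems with Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study pose tracking for symmetric mechanical systems whose shape space is compact and fully actuated, and whose connection maps onto a fixed subspace $\dd$ of the Lie algebra of a connected pose group. Espindola and Tang obtained local exponential tracking under nonholonomic constraints by assuming a suitable kinematic controller and Morse function. We remove both assumptions. A deterministic causal sliding mode controller with memory tracks every feasible trajectory exactly, from every initial state, in a prescribed time and despite bounded matched disturbances, if and only if $\dd$ generates the Lie algebra. For references with bounded velocity and acceleration, we give a necessary and sufficient condition for this to be possible, for every prescribed time, with uniform stability in pose and velocity. Under a bracket condition that is automatic in step two, a small initial error $\varepsilon$ causes an overshoot $O(\varepsilon^{1/(2s-1)})$, where $s$ is the step of $\dd$. No deterministic causal controller has a better exponent if $s=2$, or if the algebra is stratified with first layer $\dd$. For the unicycle, the optimal exponent is therefore $1/3$.
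\end{abstract}

\section{Introduction}

The configuration of many robots consists of a pose in a Lie group $G$ and a shape in a manifold $M$. Motors act on the shape, and a connection converts shape velocity into body velocity \cite{BKMM}. Under nonholonomic constraints, the body velocity is confined to a subspace $\dd$ of the Lie algebra $\g$. A tracking controller must then remove errors in directions in which the robot cannot move, while the reference may stop or reverse without notice.

Espindola and Tang \cite{ET} brought sliding mode control to this setting by placing the reaching stage on $M$ and the sliding stage on $G$. Their Theorem 3 gives almost global tracking without constraints. Their Theorem 5 gives local exponential tracking with constraints. The latter assumes a $\dd$-valued kinematic controller that decreases a Morse function, an inequality between this function and the adjoint action, and a gain that dominates the reference speed. If the Morse function is smooth with a nondegenerate minimum, the first assumption already forces $\dd=\g$ (Remark \ref{rem:morse}).

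Other approaches restrict the reference, the objective or the group. Hampsey, van Goor and Mahony \cite{HGM} stabilize persistently exciting unicycle trajectories almost globally. Morin and Samson \cite{MS} handle arbitrary references for controllable driftless systems on Lie groups, with practical stability. He and Geng \cite{HG} address convergence for arbitrary reference inputs on $SE(2)$. Oscillating feedback stabilizes an equilibrium at any degree of nonholonomy \cite{GZ,GHZ}, and geometric fixed-time sliding modes have been developed for attitude tracking \cite{BKG}. There is also an obstruction, due to Liz\'arraga \cite{Liz}: for a class of systems that contains the unicycle, no continuous feedback of the state, the reference state and input, and time asymptotically stabilizes all feasible trajectories.

We keep the two-stage structure of \cite{ET} and replace its kinematic controller. The robot falls slightly behind the reference, corrects its error along the piece of trajectory that it has already observed, and then catches up. The resulting controller stores past values of the reference, so the obstruction of \cite{Liz} does not apply to it.

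For the systems in Assumption \ref{asm:plant} (compact and fully actuated shape space, connection onto $\dd$), our contributions are the following.
\begin{enumerate}
\item Global exact tracking of every feasible reference in a prescribed time, with rejection of bounded matched disturbances. The only further requirement is that $\dd$ generate $\g$, which is necessary (Theorem \ref{thm:main}(i)).
\item A necessary and sufficient condition for achieving this, for all prescribed times, with stability in pose and velocity that is uniform over references of bounded velocity and acceleration (Theorem \ref{thm:main}(ii)). For a two-dimensional generating subspace $\dd$, the condition is $\dim G\le3$ (Corollary \ref{cor:two}).
\item For the same references, an overshoot bound with exponent $1/(2s-1)$ in step $s$, under the bracket condition \eqref{eq:MF}, which always holds for $s\le2$ (Theorem \ref{thm:main}(iii)).
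\item A lower bound for all deterministic causal controllers (Theorem \ref{thm:lower}). It matches this exponent for every system of step two and for stratified algebras. For other algebras that satisfy \eqref{eq:MF}, it places the optimal exponent between $1/(2s-1)$ and $1/(s+1)$.
\end{enumerate}

Several ingredients are known. The sliding vector field is that of \cite{ET}, initialized as in integral sliding mode control \cite{US}. Time scaling of trajectories is classical \cite{Hol}, and the role of the spatial group error is explained in \cite{HGM}. Our local corrections use small loops as in \cite{MuS}, second-order openness as in \cite{AS}, and regular controls as in \cite{Cor,Son}. The condition in item 2 is a variant of the pliability studied in \cite{JS,SS}. The lower bound borrows polarizations from Kirillov's orbit method \cite{CG}.

Section \ref{sec:model} describes the model. Section \ref{sec:design} constructs the controller, and Section \ref{sec:limits} proves the limitations. Examples follow in Section \ref{sec:examples} and conclusions in Section \ref{sec:concl}. Two technical lemmas are proved in the Appendix.

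\subsection{Notation}

The group $G$ is connected, with identity $e$. We fix an inner product on $\g$ and write $|h|$ for the left-invariant Riemannian distance from $e$ to $h\in G$. The $L^1$ and $L^\infty$ norms of signals are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. For an integrable $\g$-valued signal $u$, the curve $P_u$ solves $\dot P=Pu$, $P(0)=e$. Differentiating $P_{u+v}P_u^{-1}$ gives
\begin{equation}\label{eq:var}
P_{u+v}=P_{\Ad_{P_u}v}\,P_u .
\end{equation}
Since $|khk^{-1}|\le\|\Ad_k\|\,|h|$, it follows that
\begin{equation}\label{eq:growth}
|P_u(t)^{-1}hP_{u+v}(t)|\le e^{C\|u\|_1}\big(|h|+\|v\|_1\big).
\end{equation}
We fix $\beta\in C_c^\infty(0,1)$ with $0\le\beta\le1$ and $\beta=1$ on $[1/3,2/3]$. Compactly supported functions are extended by zero. The constant $C$ may change from line to line. It depends only on the system and on the parameters $T,B$ introduced below.

\section{Mechanical systems with symmetries}\label{sec:model}

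\subsection{Motion equations}

On $Q=G\times M$, we consider the reduced equations of \cite[Section 2.4]{ET} with a matched disturbance $\Delta$:
\begin{equation}\label{eq:plant}
\begin{aligned}
\nabla_{\dot r}\dot r&=F(r,\dot r,p)+f_u+\Delta(t,r),\\
\dot p&=\mathcal N(r,\dot r,\xi),\\
\xi&=g^{-1}\dot g=-\mathbb A(r)\dot r+\bar I^{-1}(r)p\ \in\dd .
\end{aligned}
\end{equation}
Here $\nabla$ is the Levi-Civita connection of the reduced mass metric, $f_u$ is the control, and $\dd$ is the fixed subspace denoted $\bar\g$ in \cite{ET}. The momentum $p\in\dd^*$ is absent for purely kinematic constraints. Unconstrained systems have $\dd=\g$.

The maps $F,\mathcal N,\mathbb A,\bar I^{-1}$ are smooth and known. Up to a known bounded external force, the momentum equation reads $\langle\mathcal N;y\rangle=\langle\partial l/\partial\xi;[\xi,y]\rangle$ for $y\in\dd$, where $l$ is the reduced Lagrangian. For compact $M$ this gives
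\begin{equation}\label{eq:mom}
|\mathcal N|\le C(1+|\xi|)(1+|\xi|+|\dot r|),
\end{equation}
which is all that we use about $\mathcal N$.

\subsection{Brackets and dilations}

Let $\dd_0=0$, $\dd_1=\dd$ and $\dd_{j+1}=\dd_j+[\dd,\dd_j]$ for $j\ge1$. If $\dd$ generates $\g$, its \emph{step} is the least $s$ with $\dd_s=\g$. Let $\vv_j$ be the orthogonal complement of $\dd_{j-1}$ in $\dd_j$, and let $\delta_\rho$ multiply $\vv_j$ by $\rho^j$. Because $[\dd_i,\dd_j]\subset\dd_{i+j}$, the bracket
\[
[y,z]_\rho=\ad^\rho_yz\triangleq\delta_\rho^{-1}[\delta_\rho y,\delta_\rho z]
\]
is polynomial in $\rho$. Its value at $\rho=0$ defines the \emph{nilpotent approximation} $\g_0$, in which $[\vv_1,\vv_j]_0=\vv_{j+1}$ and each $\delta_\rho$, $\rho>0$, is an automorphism. We write $G_0$ for the simply connected group of $\g_0$, and $P^0_u$ for the analogue of $P_u$ in $G_0$. The dilations act on $G_0$ as well.

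The pair $(\g,\dd)$ is \emph{stratified} if $\g=\bigoplus_{j=1}^s\g^{(j)}$ with $\g^{(1)}=\dd$, $[\dd,\g^{(j)}]=\g^{(j+1)}$ and $\g^{(s+1)}=0$. In that case we take these layers to be orthogonal, which only affects constants. Then $[\cdot,\cdot]_\rho$ is independent of $\rho$.

The following form of the Magnus expansion is proved in Appendix \ref{app:log}.

\begin{lem}[Logarithm of an endpoint]\label{lem:log}
There is $\Lambda_0>0$ such that, for $\rho\in[0,1]$ and $Y:[0,1]\to\g$ with $\|Y\|_1\le\Lambda\le\Lambda_0$, one can define $\Omega_\rho[Y]\in\g$, of norm at most $2\Lambda$, with
\begin{gather}
P_{\delta_\rho Y}(1)=\exp(\delta_\rho\Omega_\rho[Y]),\qquad
P^0_{\delta_\rho Y}(1)=\exp(\delta_\rho\Omega_0[Y])\qquad(\rho>0),\label{eq:logA}\\
|\Omega_\rho[Y]-\Omega_{\rho'}[Y']|\le C\big(|\rho-\rho'|\Lambda^2+\|Y-Y'\|_1\big)\qquad(\|Y'\|_1\le\Lambda),\label{eq:logB}\\
\Omega_0[Y]=\int_0^1Y+\frac12\int_0^1\Big[\int_0^\sigma Y,\,Y(\sigma)\Big]_0d\sigma+O(\Lambda^3).\label{eq:logC}
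\end{gather}
In the stratified case, $\Omega_\rho=\Omega_0$.
\end{lem}

\section{Controller Design}\label{sec:design}

\subsection{Problem formulation}

A \emph{feasible reference} is a curve $g_d:[0,\infty)\to G$ whose body velocity $\xi_d=g_d^{-1}\dot g_d$ is locally Lipschitz with values in $\dd$. For $B>0$, the class $\mathcal R_B$ consists of those with $\|\xi_d\|_\infty\le B$ and $\|\dot\xi_d\|_\infty\le B$. The tracking error is measured by
\[
g_e=g_d^{-1}g,\qquad \E(t)=|g_e(t)|+|\xi(t)-\xi_d(t)| .
\]
A \emph{causal controller} is any deterministic rule that, given the initial state and the disturbance, assigns to each reference under consideration a solution of \eqref{eq:plant} on $[0,\infty)$ with continuous velocity. References that agree on $[0,t]$ must give solutions that agree on $[0,t]$. This includes discontinuous, dynamic and hybrid feedback. Time $0$ is the instant at which the controller is started.

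\medskip\noindent
\textbf{Problem P1: Tracking in time $T$.} Find a causal controller such that $\E(t)=0$ for $t\ge T$, for every initial state, disturbance and feasible reference.

\medskip\noindent
\textbf{Problem P2: Stable tracking of $\mathcal R_B$ in time $T$.} Achieve the same for all $g_d\in\mathcal R_B$, together with uniform stability: for each $a>0$ there is $\varepsilon>0$, independent of the reference and the disturbance, such that $\E(0)\le\varepsilon$ implies $\sup_t\E(t)\le a$.

\medskip
The following assumption holds throughout.

\begin{assumption}[Plant]\label{asm:plant}
The map $\mathbb A(r):T_rM\to\dd$ is onto for each $r$, with smooth right inverse $\mathbb A^\dagger(r)$, and $f_u$ can take any value in $T_rM$. The manifold $M$ is compact without boundary. The unknown disturbance is measurable in $t$, continuous in $r$, and bounded by a known constant $\bar\Delta$.
\end{assumption}

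The first sentence corresponds to Assumptions 3.1 and 3.2 of \cite{ET}. Compactness holds in both examples there, and serves only to exclude finite escape of $(r,\dot r,p)$.

Stability will depend on two properties of $\dd$.

\begin{definition}[Pliability]\label{def:pliable}
The subspace $\dd$ is \emph{pliable} if, for all $\theta,a>0$ and every Lipschitz $u:[0,\theta]\to\dd$, the points $P_{u+v}(\theta)$ with $v$ measurable, $\dd$-valued and $\|v\|_\infty\le a$ form a neighborhood of $P_u(\theta)$.
\end{definition}

This is an open-loop property of each trajectory separately, with no causality or uniformity. The case $u=0$ shows that a pliable $\dd$ generates $\g$. The second property is algebraic:
\begin{equation}\label{eq:MF}\tag{MF}
\dd_{j+1}=\dd_j+[X,\dd_j]\qquad\text{for all }X\in\dd\setminus\{0\}\text{ and }2\le j<s .
\end{equation}
It is empty for $s\le2$. For $s=3$ it is the usual medium-fat condition; see \cite{SS}.

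\subsection{Kinematic control on a Lie group}

We use the ball-box theorem in the following form \cite[Chapter 2]{Mon}. If $\dd$ has step $s$, each $h$ with $|h|\le1$ is a product of a bounded number of factors $\exp X_i$, with $X_i\in\dd$ and $|X_i|\le C|h|^{1/s}$.

\begin{lem}[Steering from rest]\label{lem:steer}
If $\dd$ has step $s$, every $h\in G$ equals $P_\omega(1)$ for some $\omega\in C_c^\infty((0,1);\dd)$ with
\[
\|\omega\|_\infty\le C(|h|^{1/s}+|h|),\qquad \|\dot\omega\|_\infty\le C(|h|^{1/s}+|h|^2).
\]
\end{lem}
\begin{proof}
For $|h|\le1$, traverse the factors on equal subintervals, with speed proportional to a rescaled copy of $\beta$. For $|h|>1$, a minimizing geodesic splits $h$ into $k=\lceil|h|\rceil$ factors of size at most one. Traverse each of these in time $1/k$.
\end{proof}

Next we correct an error while the reference moves. Let $\mathcal U_B(\tau)$ be the set of $B$-Lipschitz maps $u:[0,\tau]\to\dd$ bounded by $B$. A \emph{correction for $(u,z)$}, where $z\in\g$, is a Lipschitz map $v:[0,\tau]\to\dd$ such that
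\begin{equation}\label{eq:corr}
v(0)=v(\tau)=0,\qquad P_{u+v}(\tau)=\exp(z)P_u(\tau).
\end{equation}
The next estimate is uniform in $u$, including velocities that pass through zero.

\begin{lem}[Correction with bounded acceleration]\label{lem:window}
Let $\dd$ have step $s$ and satisfy \eqref{eq:MF}. For each $B$ there are $\tau_0,K_0>0$ with the following property. If $\tau\le\tau_0$, $u\in\mathcal U_B(\tau)$ and $|z|\le\tau^{2s}$, there is a correction for $(u,z)$ with $\|\dot v\|_\infty\le K_0$, and hence $\|v\|_\infty\le K_0\tau$.
\end{lem}
\begin{proof}
Take $\tau_0=\min\{1,1/B\}$ and put $\bar\beta=\beta/\int\beta$. For $s=1$, equation \eqref{eq:var} shows that $v(t)=\tau^{-1}\bar\beta(t/\tau)\Ad_{P_u(t)^{-1}}z$ works. Let $s\ge2$. We distinguish two cases using a constant $R$, fixed at the end of the proof.

\emph{Case 1: $|u(0)|\le R\tau$.} Put $\phi(t)=t(1-\beta(t/\tau))$. The curve $P_u\circ\phi$ rests at $e$ on $[\tau/3,2\tau/3]$. Let $\omega$ be the control of Lemma \ref{lem:steer} for $\exp z$, rescaled to this interval, and define
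\[
u+v=\dot\phi\,(u\circ\phi)+\omega .
\]
On the last third of $[0,\tau]$ we have $P_{u+v}=\exp(z)(P_u\circ\phi)$, so \eqref{eq:corr} holds. Moreover $|u|\le(R+B)\tau$, $|\dot\phi|\le C$, $|\ddot\phi|\le C/\tau$ and $|\dot\omega|\le C|z|^{1/s}/\tau^2\le C$. Hence $|\dot v|\le C(1+R)$.

\emph{Case 2: $|u(0)|>R\tau$.} We rescale time by setting $U(\sigma)=\tau u(\tau\sigma)$ for $\sigma\in[0,1]$, and put
\[
\rho=|U(0)|,\qquad X=U(0)/\rho,\qquad \mu=\tau^2/\rho .
\]
Then $\rho\le B\tau\le1$, $\mu<1/R$, $\rho\le B^2\mu$ and $|U/\rho-X|\le B\mu$. The matrix $\mathsf A=\delta_\rho^{-1}\Ad_{P_U}\delta_\rho$ solves $\mathsf A'=\mathsf A\ad^\rho_{U/\rho}$. By Gronwall's inequality,
\begin{equation}\label{eq:A}
\mathsf A(\sigma)=\mathsf A_0(\sigma)+O(\mu),\qquad \mathsf A_0(\sigma)\triangleq\exp(\sigma\ad^0_X).
\end{equation}
Here $\mathsf A_0(\sigma)$ is an automorphism of $\g_0$ and a polynomial in $\sigma$ of degree less than $s$.

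Let $e_1,\dots,e_m$ be a basis of $\dd$, and let $\sigma_i=i/s$ for $0\le i<s$. For $y=(y_0,(y_{ik}))\in\dd^{1+sm}$, define
\[
\mathcal L_Xy=\int_0^1\bar\beta(\sigma)\mathsf A_0(\sigma)y_0\,d\sigma+\sum_{i,k}\mathsf A_0(\sigma_i)[e_k,y_{ik}]_0 .
\]
The image of $\mathcal L_X$ contains every $\mathsf A_0(\sigma_i)\vv_2$. By polynomial interpolation it contains $(\ad^0_X)^j\vv_2$, which equals $\vv_{j+2}$ for $0\le j\le s-2$ by \eqref{eq:MF}. Also, the $\vv_1$-component of $\mathcal L_Xy$ is $y_0$. Thus $\mathcal L_X$ is onto. Since $X$ ranges over a sphere, there are right inverses $\mathcal L_X^\dagger$ with norm at most a fixed constant $C_1$.

We now realize $\mathcal L_X$ by small loops. Choose $\psi\in C_c^\infty(0,1)$ with $\int(\psi^{(s+1)})^2=1$, and set $\psi_2=\psi^{(s)}$ and $\psi_1=\psi_2'$. Both $\psi_1'$ and $\psi_2'$ are orthogonal to polynomials of degree less than $s$, and
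\[
\tfrac12\int(\psi_1\psi_2'-\psi_2\psi_1')=1 .
\]
For $0<b<1/(sm)$ and $|y|\le1$, let
\[
W_y(\sigma)=\frac1b\sum_{i,k}\big(\psi_1'e_k+\psi_2'y_{ik}\big)\Big(\frac{\sigma-\sigma_i}{b}-k+1\Big).
\]
The summands are supported in disjoint intervals, and $\|W_y\|_1\le C$ independently of $b$. On each of these intervals, $\mathsf A_0W_y$ has integral zero and $\mathsf A_0=\mathsf A_0(\sigma_i)+O(b)$. Therefore
\begin{equation}\label{eq:loops}
\int_0^1\mathsf A_0W_y=0,\qquad
\frac12\int_0^1\Big[\int_0^\sigma\mathsf A_0W_y,\,\mathsf A_0W_y\Big]_0d\sigma=\sum_{i,k}\mathsf A_0(\sigma_i)[e_k,y_{ik}]_0+O(b).
\end{equation}

Let $\eta=K\mu$, where $K\ge1$ and $K/R$ is small, and put $V_y=\eta W_y+\eta^2\bar\beta y_0$. By \eqref{eq:var} and \eqref{eq:logA},
\[
P_{U+\rho V_y}(1)=\exp\big(\delta_\rho\Omega_\rho[\mathsf AV_y]\big)P_U(1).
\]
Equations \eqref{eq:logB} and \eqref{eq:A} give $\Omega_\rho[\mathsf AV_y]=\Omega_0[\mathsf A_0V_y]+O(\mu\eta)$. With \eqref{eq:logC} and \eqref{eq:loops}, this yields
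\[
\eta^{-2}\Omega_\rho[\mathsf AV_y]=\mathcal L_Xy+\Gamma(y),\qquad |\Gamma(y)|\le C_2\big(b+1/K+K/R\big),
\]
where $\Gamma$ is continuous and $C_2$ is independent of $b,K,R$. The target satisfies
\[
\eta^{-2}|\delta_\rho^{-1}z|\le\eta^{-2}\mu^s\le K^{-2}.
\]
Choose $b$ small, $K$ large, and then $R$ large, so that $\|\mathsf AV_y\|_1,\|\mathsf A_0V_y\|_1\le\Lambda_0$ and
\[
C_1\big(K^{-2}+C_2(b+1/K+K/R)\big)\le1 .
\]
Then $y\mapsto\mathcal L_X^\dagger(\eta^{-2}\delta_\rho^{-1}z-\Gamma(y))$ maps the closed unit ball into itself. It has a fixed point by Brouwer's theorem, and at this point $\delta_\rho\Omega_\rho[\mathsf AV_y]=z$. Hence $v(t)=(\rho/\tau)V_y(t/\tau)$ is a correction, and
\[
|\dot v|\le Cb^{-2}\rho\eta/\tau^2=Cb^{-2}K .\qedhere
\]
\end{proof}

Without \eqref{eq:MF}, pliability still gives uniform corrections, though with no rate.

\begin{lem}[Correction under pliability]\label{lem:pliable}
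Let $\dd$ be pliable. For all $B,\tau>0$ there is $\varrho(B,\tau)>0$ such that every $(u,z)$ with $u\in\mathcal U_B(\tau)$ and $|z|\le\varrho(B,\tau)$ has a correction with $\|v\|_\infty\le\tau$.
\end{lem}
\begin{proof}
The set $\mathcal U_B(\tau)$ is compact in the uniform norm, so it suffices to find a radius that works near a given $u$. Let $O\subset\dd$ be the open ball of radius $\tau/4$ about $u(0)$, and let $0<\theta<\min\{\tau/2,\tau/(4B)\}$. Among the piecewise constant maps $\omega:[0,t_1]\to O$ with $t_1<\theta$, choose one that maximizes the dimension of
\[
S=\operatorname{span}\{\Ad_{P_\omega(t)}\dd:\ 0\le t\le t_1\}.
\]
No short prolongation of $\omega$ enlarges $S$. Thus $S$ contains $\Ad_{P_\omega(t_1)}e^{\sigma_1\ad_{X_1}}\cdots e^{\sigma_k\ad_{X_k}}\dd$ for $X_i\in O$ and small $\sigma_i\ge0$. Differentiating in the $\sigma_i$ shows that it contains $\Ad_{P_\omega(t_1)}\ad_{X_1}\cdots\ad_{X_k}\dd$. Since $O$ spans $\dd$ and $\dd$ generates $\g$, we get $S=\g$.

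Set $v_0=\omega-u$ on $[0,t_1]$ and $v_0=0$ on $(t_1,\tau/2)$. As $\theta\to0$, we have $P_{u+v_0}(\tau/2)\to P_u(\tau/2)$. For small $\theta$, pliability on $[\tau/2,\tau]$ therefore extends $v_0$ so that $\|v_0\|_\infty\le\tau/2$ and $P_{u+v_0}(\tau)=P_u(\tau)$.

The endpoint map $\omega\mapsto P_\omega(\tau)$ is $C^1$ on $L^1$, with right-trivialized derivative $\zeta\mapsto\int\Ad_{P_\omega}\zeta$. This derivative is onto at $u+v_0$ because $S=\g$. Choose $\zeta_i\in C_c^\infty((0,\tau);\dd)$ whose images form a basis. By the implicit function theorem, whenever $\omega$ is $L^1$-close to $u+v_0$ and $h$ is close to $P_u(\tau)$, the equation $P_{\omega+\sum c_i\zeta_i}(\tau)=h$ has a solution with $\|\sum c_i\zeta_i\|_\infty\le\tau/2$.

Fix a sufficiently good $L^1$-approximation $v_1\in C_c^\infty((0,\tau);\dd)$ of $v_0$ with $\|v_1\|_\infty\le\tau/2$. For $u'$ near $u$ and small $z$, take $\omega=u'+v_1$ and $h=\exp(z)P_{u'}(\tau)$. Then $v_1+\sum c_i\zeta_i$ is the required correction for $(u',z)$.
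\end{proof}

\subsection{Sliding mode control}

Let $\xi_c$ be a locally Lipschitz, $\dd$-valued velocity command with $\xi_c(0)=\xi(0)$. Introduce a controller state $\nu(t)\in T_{r(t)}M$ by $\nabla_{\dot r}\nu=-\nu$, $\nu(0)=\dot r(0)$. Define the sliding vector field and the control force by
\begin{align}
\varsigma&=\dot r+w,\qquad w=\mathbb A^\dagger(\xi_c-\bar I^{-1}p)-(\mathrm{id}-\mathbb A^\dagger\mathbb A)\nu,\label{eq:slide}\\
f_u&=-\nabla_{\dot r}w-F-k_s\,\varsigma/|\varsigma|,\qquad k_s>\bar\Delta .\label{eq:force}
\end{align}
The term $\nabla_{\dot r}w$ is a function of $(r,\dot r,p,\nu,\xi_c,\dot\xi_c)$, so \eqref{eq:force} needs neither $\Delta$ nor a measured acceleration. Solutions are understood in the sense of Filippov.

\begin{lem}[Realization of the command]\label{lem:slide}
The closed loop \eqref{eq:plant}, \eqref{eq:force} has a unique solution. It is defined for all $t\ge0$ and satisfies $\xi=\xi_c$.
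\end{lem}
\begin{proof}
Local Filippov solutions exist. Along each of them, metric compatibility gives
\[
\frac{d}{dt}\frac12|\varsigma|^2\le-(k_s-\bar\Delta)|\varsigma|\quad\text{almost everywhere}.
\]
The initial values give $w(0)=-\dot r(0)$, so $\varsigma\equiv0$. Since $\mathbb A\varsigma=\xi_c-\xi$, we obtain $\xi=\xi_c$. The variables $(r,p,\nu)$ then solve a locally Lipschitz equation with $\dot r=-w$, which gives uniqueness. Finally, $|\dot r|\le C(|\xi_c|+|p|+|\nu(0)|)$. By \eqref{eq:mom}, $|\dot p|$ grows at most linearly in $|p|$ on bounded time intervals, so there is no finite escape.
\end{proof}

\subsection{Tracking control}

Fix $T>0$ and write $\varepsilon=\E(0)$. If $\varepsilon=0$, take $\xi_c=\xi_d$. Otherwise the command follows a lagging copy of the reference:
\begin{equation}\label{eq:command}
\hat g=g_d\circ\phi,\qquad \hat\xi=\dot\phi\,(\xi_d\circ\phi),\qquad \xi_c=\hat\xi+v .
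\end{equation}
We set $v(t)=(1-3t/T)(\xi(0)-\xi_d(0))$ on $[0,T/3]$, and $v=0$ on $[2T/3,\infty)$. The time change $\phi$ and the remaining part of $v$ are chosen in one of two modes, using the error $h=\hat g^{-1}g$.

\medskip\noindent
\emph{Coarse mode.} Take $\phi(t)=t-t\beta(t/T)$, so that $\hat g$ rests at $g_d(0)$ on $[T/3,2T/3]$. On this interval, $v$ is the rescaled control of Lemma \ref{lem:steer} for $h(T/3)^{-1}$.

\medskip\noindent
\emph{Fine mode with $N$ windows.} Put $\tau=T/(3N)$, where $N$ is large enough that $\tau\|\beta'\|_\infty\le T$, and take $\phi(t)=t-\tau\beta(t/T)$. At each time $t_j=T/3+j\tau$ with $0\le j<N$, measure $z_j=\log h(t_j)$. On $[t_j,t_{j+1}]$, let $v(t_j+\cdot)$ be a correction for
\begin{equation}\label{eq:fine}
\Big(u_j,\ -\frac{z_j}{N-j}\Big),\qquad u_j(t)=\xi_d(t_j-\tau+t),\quad 0\le t\le\tau .
\end{equation}

The steering controls and corrections are selected once and for all as functions of their data. In both modes $0\le\phi(t)\le t$, with $\phi(t)=t$ near $0$ and for $t\ge T$. The signal $u_j$ is known at time $t_j$. Hence the command is causal and locally Lipschitz, and $\xi_c(0)=\xi(0)$.

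\begin{thm}[Global prescribed-time tracking]\label{thm:main}
Let Assumption \ref{asm:plant} hold.
\begin{enumerate}
\item[(i)] For any $T>0$, Problem P1 is solvable if and only if $\dd$ generates $\g$.
\item[(ii)] Problem P2 is solvable for all $T,B>0$ if and only if $\dd$ is pliable.
\item[(iii)] Suppose that $\dd$ has step $s$ and satisfies \eqref{eq:MF}, as is always the case for $s\le2$. For all $T,B>0$, Problem P2 has a solution such that, for every initial state, disturbance and $g_d\in\mathcal R_B$,
\begin{equation}\label{eq:main}
\sup_{t\ge0}\E(t)\le C\Big(\E(0)^{\frac1{2s-1}}+\E(0)\Big),\qquad \|\dot\xi\|_\infty\le C\big(1+\E(0)^2\big).
\end{equation}
\end{enumerate}
In each case, the force \eqref{eq:force} with a command of the form \eqref{eq:command} is a solution.
\end{thm}
\begin{proof}
By Lemma \ref{lem:slide}, applied successively between the sampling times, $\xi=\hat\xi+v$ for every disturbance.

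(i) In the coarse mode $h(2T/3)=e$. Afterwards $g$ and $\hat g$ have the same body velocity, so $g=\hat g$. Since $\hat g=g_d$ for $t\ge T$, this solves P1. Conversely, tracking $g_d\equiv e$ in finite time requires $g(0)$ to lie in the connected subgroup generated by $\dd$. This subgroup is $G$ only if $\dd$ generates $\g$.

For the other two parts, let $g_d\in\mathcal R_B$. In both modes $\hat\xi$ and its derivative are bounded by a constant independent of $N$. Thus \eqref{eq:growth} gives
\begin{equation}\label{eq:h}
|h(t)|\le C\Big(|h(t')|+\int_{t'}^t|v|\Big),\qquad 0\le t'\le t\le T .
\end{equation}
In particular, $|h|\le C\varepsilon$ on $[0,T/3]$.

Consider the fine mode with $\varepsilon$ small. As long as the corrections exist, $h(t_{j+1})=P_{u_j}(\tau)^{-1}h(t_j)P_{u_j+v(t_j+\cdot)}(\tau)$. By \eqref{eq:corr} and \eqref{eq:fine},
\[
z_{j+1}=\frac{N-j-1}{N-j}\Ad_{P_{u_j}(\tau)^{-1}}z_j,
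\qquad\text{so}\qquad
z_j=\frac{N-j}{N}\Ad_{\hat g(t_j)^{-1}\hat g(t_0)}z_0 .
\]
Hence $h(2T/3)=e$, and there is $C_3$, independent of $N$, such that
\begin{equation}\label{eq:z}
\frac{|z_j|}{N-j}\le\frac{C_3\varepsilon}{N}=\frac{3C_3\varepsilon\tau}{T}\qquad(0\le j<N).
\end{equation}
This also shows that the logarithms are defined. Suppose that the corrections are bounded by $C\tau$. Applying \eqref{eq:h} in each window gives $|h|\le C(\varepsilon+\tau^2)$. The bounds on $\xi_d$ and $\dot\xi_d$ give $|g_d^{-1}\hat g|+|\hat\xi-\xi_d|\le C\tau$. Therefore
\begin{equation}\label{eq:over}
\sup_t\E(t)\le C(\varepsilon+\tau).
\end{equation}
In the rest of the proof, we use the fine mode when $0<\varepsilon\le\varepsilon_0$, for a sufficiently small $\varepsilon_0$, and the coarse mode when $\varepsilon>\varepsilon_0$.

(ii) Let $\dd$ be pliable. Choose the largest $N\le1/\varepsilon$ such that $C_3\varepsilon\le\varrho(B,T/(3N))$. Any fixed $N$ qualifies for small $\varepsilon$, so $\tau\to0$ as $\varepsilon\to0$. By induction on $j$, Lemma \ref{lem:pliable} and \eqref{eq:z} supply all the corrections. Then \eqref{eq:over} gives uniform stability.

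Conversely, let $u,\theta,a$ be as in Definition \ref{def:pliable}. Extend $u$ by a constant, and solve P2 with $T=\theta$ and $B$ so large that $g_d=P_u\in\mathcal R_B$. For $\xi(0)=u(0)$ and every $g(0)$ near $e$, we obtain $\|\xi-u\|_\infty\le a$ and $P_\xi(\theta)=g(0)^{-1}P_u(\theta)$. These endpoints fill a neighborhood of $P_u(\theta)$.

(iii) Choose the largest $N$ for which $\tau^{2s-1}\ge3C_3\varepsilon/T$. Then $\tau\le C\varepsilon^{1/(2s-1)}$, and the right side of \eqref{eq:z} is at most $\tau^{2s}$. Lemma \ref{lem:window} supplies all the corrections, with $|\dot v|\le K_0$. Together with \eqref{eq:over}, this proves \eqref{eq:main} for $\varepsilon\le\varepsilon_0$. In the coarse mode, Lemma \ref{lem:steer} and \eqref{eq:h} give $\E\le C(1+\varepsilon)$ and $|\dot\xi|\le C(1+\varepsilon^2)$. This proves \eqref{eq:main} for $\varepsilon>\varepsilon_0$.
\end{proof}

\begin{rem}[Comparison with the Morse function design]\label{rem:morse}
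Since $\E$ vanishes after time $T$, estimate \eqref{eq:main} implies global exponential convergence at every rate. No Morse function is involved, and this matters when $\dd\ne\g$. Indeed, let $V_G$ be smooth with a nondegenerate minimum at $e$. Its left-trivialized differential maps a neighborhood of $e$ diffeomorphically onto a neighborhood of $0\in\g^*$. If $\dd\neq\g$, it therefore annihilates $\dd$ at points $g\ne e$ arbitrarily close to $e$. No admissible velocity decreases $V_G$ to first order at these points, contrary to \cite[Definition 3.1(iv)]{ET}. The function used for the unicycle in \cite{ET} is discontinuous at $e$.
\end{rem}

\section{Limits of Control for Constrained Systems}\label{sec:limits}

We now show that the loss of exponent in \eqref{eq:main} is a property of the problem. Given a causal controller, we construct a reference that cancels the effect of every large corrective maneuver. Only small maneuvers remain useful, and they make slow progress. Throughout this section, up to Corollary \ref{cor:exp}, $\dd$ has step $s\ge2$.

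\subsection{An evasive reference}

We first work in $G_0$, with the Carnot--Carath\'eodory norm
\[
\|x\|_c=\inf\{\|\omega\|_1:\ \omega\in L^1([0,1];\dd),\ P^0_\omega(1)=x\}.
\]
This norm is continuous, proper, symmetric and subadditive, and $\|\delta_\rho x\|_c=\rho\|x\|_c$. For $z=\sum z_j$ with $z_j\in\vv_j$, the value $\|\exp z\|_c$ is comparable to $\sum|z_j|^{1/j}$ \cite{Mon}.

Fix a unit vector $Z\in\vv_s$, and let $\lambda$ be the inner product with $Z$. The next lemma is an algebraic form of the irreducibility criterion for representations induced from a polarization. Appendix \ref{app:pol} derives it from standard results.

\begin{lem}[Separating subgroup]\label{lem:pol}
There is a dilation-invariant subalgebra $\pp\subset\g_0$ with $Z\in\pp$ and $\lambda([\pp,\pp]_0)=0$ that has the following property. For every $x\in G_0\setminus\exp\pp$ there is $y\in\pp$ with $\Ad_xy\in\pp$ and $\lambda(\Ad_xy)\ne\lambda(y)$.
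\end{lem}

Let $H=\exp\pp$, a closed subgroup. By the Baker--Campbell--Hausdorff formula, $\chi=\lambda\circ\log$ is a homomorphism from $H$ to $\mathbb R$. It satisfies $\chi(\delta_\rho k)=\rho^s\chi(k)$ and $|\chi(k)|\le C\|k\|_c^s$. For each $h\in G_0$, choose $k(h)\in H$ minimizing $\|k^{-1}h\|_c$, and put
\[
L(h)=\|k(h)^{-1}h\|_c,\qquad \Phi(h)=\chi(k(h)).
\]
If $h=kx$ with $k\in H$, then $\|k^{-1}k(h)\|_c\le\|x\|_c+L(h)\le2\|x\|_c$. Hence there is $C_4$ such that
\begin{equation}\label{eq:Phi}
L(kx)\le\|x\|_c,\qquad |\Phi(kx)-\chi(k)|\le C_4\|x\|_c^s\qquad(k\in H,\ x\in G_0).
\end{equation}

\begin{lem}[Evasive move]\label{lem:move}
There are $c_0\in(0,1]$ and a finite set $\mathcal W\subset C_c^\infty((0,1);\dd)$ such that each $h\in G_0$ with $L=L(h)>0$ admits $\omega\in\mathcal W$ with the following property. Let $\theta>0$, $u(t)=(L/\theta)\omega(t/\theta)$ and $t^*\in[\theta,\infty]$. If $v$ is $\dd$-valued and $\int_0^{t^*}|v|\le c_0L$, then $h^+=P^0_u(t^*)^{-1}hP^0_{u+v}(t^*)$ satisfies
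\[
\Phi(h^+)\ge\Phi(h),\qquad L(h^+)\le2L .
\]
\end{lem}
\begin{proof}
The set $\mathcal S=\{x:\|x\|_c=L(x)=1\}$ is compact and disjoint from $H$. Let $x_0\in\mathcal S$. Exponentiating a suitable multiple of the vector in Lemma \ref{lem:pol}, we find $q\in H$ with
\[
q^*=x_0qx_0^{-1}\in H,\qquad \chi(q^*)-\chi(q)=2^sC_4 .
\]
By Lemma \ref{lem:steer} in $G_0$, we can write $q=P^0_\omega(1)$ with $\omega\in C_c^\infty((0,1);\dd)$. Since $(q^*)^{-1}x_0q=x_0$, we have
\begin{equation}\label{eq:near}
\|(q^*)^{-1}xEq\|_c\le2
\end{equation}
for all $x$ near $x_0$ and all $E$ near $e$. Cover $\mathcal S$ by finitely many such neighborhoods, and let $\mathcal W$ collect the corresponding controls. By \eqref{eq:var}, $P^0_{\omega+\tilde v}(t)=Eq$ for $t\in[1,\infty]$, with $E$ uniformly close to $e$ when $\|\tilde v\|_1$ is small. Choose $c_0$ so that $\|\tilde v\|_1\le c_0$ ensures \eqref{eq:near} for every member of the cover.

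Now write $h=k(h)\,\delta_Lx$, where $x\in\mathcal S$, and take the data of a neighborhood containing $x$. After dilation and a change of time scale,
\[
h^+=\big((\delta_Lq)^{-1}k(h)\,\delta_Lq^*\big)\;\delta_L\big((q^*)^{-1}xEq\big).
\]
The first factor lies in $H$, and $\chi$ takes the value $\Phi(h)+2^sC_4L^s$ on it. The second factor has norm at most $2L$. Both conclusions follow from \eqref{eq:Phi}.
\end{proof}

\subsection{The optimal exponent}

\begin{thm}[Lower bound for causal controllers]\label{thm:lower}
Let $\dd$ have step $s\ge2$, and let $B>0$. Put $\kappa=2s-1$ if $(\g,\dd)$ is stratified, and $\kappa=s+1$ otherwise. There are $c,\varepsilon_1>0$ with the following property. Fix $\Delta=0$ and an initial state with $g(0)=\exp(\varepsilon Z)$ and $\xi(0)=0$, where $0<\varepsilon\le\varepsilon_1$. Suppose that a causal controller achieves
\begin{equation}\label{eq:budget}
g_e(t)\to e,\qquad \|\xi-\xi_d\|_\infty\le a,\qquad \|\xi-\xi_d\|_1\le a
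\end{equation}
for every smooth $g_d\in\mathcal R_B$ with $g_d(0)=e$ and $\xi_d(0)=0$. Then $a\ge c\,\varepsilon^{1/\kappa}$.
\end{thm}
\begin{proof}
We may assume that $a$ is positive and smaller than any given constant that depends only on the system and $B$. Choose $K\ge1$ such that $\|\omega\|_\infty,\|\dot\omega\|_\infty\le BK$ for all $\omega\in\mathcal W$. Set
\[
\ell=(Ka/c_0)^2,\qquad v=\xi-\xi_d,\qquad h(t)=P^0_{\xi_d}(t)^{-1}P^0_\xi(t)\in G_0 .
\]
Note that $h(0)=e$, so $\Phi(h(0))=0$.

\emph{Step 1: construction of the reference.} We proceed in rounds, starting at $t_0=0$. At the start $t_j$ of round $j$, put $L_j=\max\{L(h(t_j)),\ell\}$. If $L(h(t_j))<\ell$, continue the reference at rest. Otherwise, continue it by the move of Lemma \ref{lem:move} with $\theta=K\sqrt{L_j}$, followed by rest. In the response to this continued reference, let $t_{j+1}$ be the first time at which
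\[
\int_{t_j}^{t_{j+1}}|v|=c_0L_j .
\]
If there is no such time, put $t_{j+1}=\infty$ and stop. By causality, changing the reference after $t_{j+1}$ does not change the response up to $t_{j+1}$.

We verify inductively that this construction is legitimate. If $L_j\le1$, the move has velocity and acceleration at most $B$, so \eqref{eq:budget} applies to the continued reference. The move is finished by time $t_{j+1}$, because $a\theta\le c_0L_j$ when $L_j\ge\ell$. Lemma \ref{lem:move} then shows that $\Phi$ does not decrease over this round, and that $L_{j+1}\le2L_j$. Over a round of rest, $h(t_{j+1})=k(h(t_j))x$ with $\|x\|_c\le2\ell$. By \eqref{eq:Phi}, $\Phi$ decreases by at most $C_4(2\ell)^s$, and again $L_{j+1}\le2L_j$. Finally, if round $J$ begins, the integral bound in \eqref{eq:budget} gives $c_0\sum_{j<J}L_j\le a$. Hence
\begin{equation}\label{eq:rounds}
J\le\frac{a}{c_0\ell},\qquad \sum_{j\le J}L_j\le\ell+\frac{2a}{c_0}\le1 ,
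\end{equation}
which closes the induction.

There are thus finitely many rounds, and the final reference is smooth and eventually at rest. By \eqref{eq:budget} and \eqref{eq:rounds}, $\|\xi_d\|_1+\|\xi\|_1\le C_5a$ for some constant $C_5$. All the curves involved therefore have limits at infinity. Summing the losses over the rounds gives
\begin{equation}\label{eq:low}
\Phi(h(\infty))\ge-C_4(2\ell)^s\Big(1+\frac{a}{c_0\ell}\Big)\ge-Ca^{2s-1}.
\end{equation}

\emph{Step 2: comparison of $G_0$ with $G$.} Since $g_e\to e$, we have
\[
P_\xi(\infty)P_{\xi_d}(\infty)^{-1}=\exp(-\varepsilon Z).
\]
The left side is the endpoint of the control obtained by applying $\xi$ and then retracing $\xi_d$ backwards. Reparametrize this control on $[0,1]$ and write it as $\rho Y=\delta_\rho Y$, where $\rho=C_5a/\Lambda_0\le1$ and $\|Y\|_1\le\Lambda_0$. The exponential map is injective near $0$, so \eqref{eq:logA} gives $\delta_\rho\Omega_\rho[Y]=-\varepsilon Z$. The same control in $G_0$ gives
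\[
P^0_\xi(\infty)P^0_{\xi_d}(\infty)^{-1}=\exp(-\varepsilon Z+\delta_\rho\zeta),\qquad \zeta=\Omega_0[Y]-\Omega_\rho[Y].
\]
Here $|\zeta|\le C\rho$ by \eqref{eq:logB}, and $\zeta=0$ in the stratified case. Write $P^0_{\xi_d}(\infty)=\delta_\rho x_d$, so that $\|x_d\|_c\le\Lambda_0$. Since $Z$ is central in $\g_0$, conjugation gives
\[
h(\infty)=\exp(-\varepsilon Z)\,x,\qquad x=\delta_\rho\exp(\Ad_{x_d^{-1}}\zeta),\qquad \|x\|_c^s\le C\rho^s|\zeta| .
\]
By \eqref{eq:Phi}, $\Phi(h(\infty))\le-\varepsilon+Ca^s|\zeta|$. Together with \eqref{eq:low}, this gives
\[
\varepsilon\le C\big(a^{2s-1}+a^s|\zeta|\big)\le Ca^\kappa .\qedhere
\]
\end{proof}

Fix $B>0$. Call an exponent $\alpha>0$ \emph{attainable} if there are a causal controller and constants $A,\gamma>0$ such that
\[
\E(t)\le A\,\E(0)^\alpha e^{-\gamma t}
\]
for all $g_d\in\mathcal R_B$, whenever $\E(0)$ is below some fixed positive threshold.

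\begin{cor}[Optimal exponent]\label{cor:exp}
Let $\dd$ have step $s\ge2$. Every attainable exponent is at most $1/(s+1)$. If $s=2$, the largest attainable exponent is $1/3$. If $(\g,\dd)$ is stratified and satisfies \eqref{eq:MF}, it is $1/(2s-1)$.
\end{cor}
\begin{proof}
If $\alpha$ is attainable, then \eqref{eq:budget} holds with $a=A\max\{1,1/\gamma\}\varepsilon^\alpha$ for all small $\varepsilon$. Theorem \ref{thm:lower} gives $\alpha\le1/\kappa$. Theorem \ref{thm:main}(iii) attains $1/(2s-1)$ under \eqref{eq:MF}, and $s+1=2s-1$ when $s=2$.
\end{proof}

\subsection{Systems with two admissible directions}

\begin{cor}[Rank two]\label{cor:two}
Suppose that $\dim\dd=2$ and that $\dd$ generates $\g$. Problem P2 is solvable for all $T,B>0$ if and only if $\dim G\le3$.
\end{cor}
\begin{proof}
If $\dim G\le3$, then $s\le2$ and Theorem \ref{thm:main}(iii) applies. If $\dim G\ge4$, then $\dd_2$ has dimension three and is not a subalgebra. Bryant and Hsu \cite{BH} proved that a rank-two distribution whose first derived distribution has rank three and is nowhere integrable has a smooth immersed \emph{rigid} integral curve. This means that every sufficiently $C^1$-close integral curve with the same endpoints is a reparametrization of it.

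Write such a curve as $P_u$ on $[0,2]$. On $[0,1]$, replace $u$ by $u+\eta y$, where $y\in\dd$ is not parallel to $u(0)$. At time $1$, start a controller that solves P2 with $T=1$ and large $B$, with $u$ extended by a constant after time $2$. The resulting $C^1$ integral curve ends at $P_u(2)$, and it tends to $P_u$ in $C^1$ as $\eta\to0$. Its initial direction differs from that of $P_u$, so it is not a reparametrization. This contradicts rigidity.
\end{proof}

\section{Application Examples}\label{sec:examples}

\subsection{Spacecraft actuated by reaction wheels}

With three wheels, as in \cite[Section 5.1]{ET}, we have $G=SO(3)$, $M=\mathbb T^3$ and an invertible connection, so $s=1$. Theorem \ref{thm:main} gives exact tracking at time $T$ from every attitude, with $\sup_t\E(t)\le C\E(0)$ on $\mathcal R_B$.

With two independent wheels and zero total angular momentum, $\dd$ is a plane in $\mathfrak{so}(3)$, so $s=2$. Every feasible reference can still be tracked globally in time $T$. On $\mathcal R_B$ the optimal exponent is $1/3$.

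\subsection{Unicycle mobile robot}

Here $G=SE(2)$ and $M=\mathbb T^2$. The connection in \cite[Section 5.2]{ET} is an isomorphism onto the span $\dd$ of forward translation and rotation. Their bracket is lateral translation, so $s=2$. Theorem \ref{thm:main} gives
\[
\E(t)=0\quad(t\ge T),\qquad \sup_t\E(t)\le C\big(\E(0)^{1/3}+\E(0)\big)
\]
for all initial states and all $g_d\in\mathcal R_B$. References that stop, reverse or park are included. By Corollary \ref{cor:exp}, no causal controller improves the exponent $1/3$.

\subsection{Systems of higher step}

Every pair $(G,\dd)$ arises from a system \eqref{eq:plant}: take $M=\mathbb T^m$ with the constraint $\xi=-\mathbb A\dot r$, where $\mathbb A:\mathbb R^m\to\dd$ is a constant isomorphism.

The Engel group shows directly how stability can fail although P1 is solvable. Its kinematics is
\[
\dot x_1=\xi_1,\qquad \dot x_2=\xi_2,\qquad \dot x_3=x_2\xi_1,\qquad \dot x_4=\tfrac12x_2^2\xi_1 .
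\]
For the reference $(Bt,0,0,0)$, the error is $g_e=(x_1-Bt,x_2,x_3,x_4)$. If $x_4(0)>0$, convergence requires $\xi_1<0$ at some time. The velocity error then exceeds $B$, however small the initial error is.

On the other hand, stratified pairs satisfying \eqref{eq:MF} exist in every step $s\ge3$. Let $k=2s$ and $m=2k$, and let $\mathcal P_d$ denote the real polynomials in $x$ of degree at most $d$. Put
\[
\dd=\mathcal P_{m-1},\qquad \vv_j=\mathcal P_{(s-j)(m-1)}^*\quad(2\le j\le s).
\]
Define a linear map $D:\dd\to\mathbb R[x]^*$ by letting $D(x^i)$ extract the coefficient of $x^{ik+m-1}$ for $i<k$, and $D(x^i)=0$ for $i\ge k$. For $f,\tilde f\in\dd$ and $\pi\in\vv_j$ with $2\le j<s$, set
\[
[f,\tilde f](q)=(D\tilde f)(fq)-(Df)(\tilde fq),\qquad [f,\pi](q)=\pi(fq).
\]
Apart from those given by antisymmetry, all other brackets vanish. The Jacobi identity follows from commutativity of polynomial multiplication.

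For $i<k\le l<m$, the bracket $[x^l,x^i]$ extracts the coefficient of $x^{ik+m-1-l}$. These exponents cover $0,\dots,k^2-1$, and $k^2>(s-2)(m-1)$. Thus $[\dd,\dd]=\vv_2$. Multiplication by $f\ne0$ is injective, so its transpose $\ad_f:\vv_j\to\vv_{j+1}$ is onto for $2\le j<s$. This is \eqref{eq:MF}. Hence each of $1/3,1/5,1/7,\dots$ is the optimal exponent of some system.

\section{Conclusions}\label{sec:concl}

Under Assumption \ref{asm:plant}, the local tracking theorem of \cite{ET} can be replaced by global exact tracking in a prescribed time, for all feasible references, as soon as $\dd$ generates $\g$. Uniform stability on every $\mathcal R_B$, for every prescribed time, is equivalent to pliability. The optimal overshoot exponent is $1/3$ in step two, and $1/(2s-1)$ for stratified pairs that satisfy \eqref{eq:MF}.

The controller uses a discontinuous force and a record of the reference. In the fine mode, it also solves a finite-dimensional equation in each window. For non-stratified pairs of step $s\ge3$ that satisfy \eqref{eq:MF}, we have not determined the optimal exponent within the interval $[1/(2s-1),1/(s+1)]$.

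\begin{thebibliography}{99}
\bibitem{AS} A. A. Agrachev and A. V. Sarychev. Abnormal sub-Riemannian geodesics: Morse index and rigidity. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 13 (1996), 635--690.
\bibitem{BKG} S. Barman, S. R. Kumar and R. Gupta. Geometric fixed-time sliding mode control for constrained attitude tracking on SO(3). arXiv:2609.01211, 2026.
\bibitem{BKMM} A. M. Bloch, P. S. Krishnaprasad, J. E. Marsden and R. M. Murray. Nonholonomic mechanical systems with symmetry. \emph{Arch. Rational Mech. Anal.} 136 (1996), 21--99.
\bibitem{BH} R. L. Bryant and L. Hsu. Rigidity of integral curves of rank 2 distributions. \emph{Invent. Math.} 114 (1993), 435--461.
\bibitem{Cor} J.-M. Coron. Global asymptotic stabilization for controllable systems without drift. \emph{Math. Control Signals Systems} 5 (1992), 295--312.
\bibitem{CG} L. Corwin and F. P. Greenleaf. \emph{Representations of Nilpotent Lie Groups and Their Applications, Part I}. Cambridge University Press, 1990.
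\bibitem{ET} E. Espindola and Y. Tang. Geometric control of mechanical systems with symmetries based on sliding modes. arXiv:2509.01985, 2025.
\bibitem{GHZ} V. Grushkovskaya, M. Hrani\v{c}kov\'a and A. Zuyev. Hyperexponential stabilization of nonholonomic systems by oscillating controls. arXiv:2611.15324, 2026.
\bibitem{GZ} V. Grushkovskaya and A. Zuyev. Design of stabilizing feedback controllers for high-order nonholonomic systems. \emph{IEEE Control Systems Letters} 8 (2024), 988--993.
\bibitem{HGM} M. Hampsey, P. van Goor and R. Mahony. Exploiting spatial group error and synchrony for a unicycle tracking controller. arXiv:2311.03007, 2023.
\bibitem{HG} X. He and Z. Geng. Trajectory tracking control for nonholonomic mobile robots under arbitrary reference input. arXiv:1912.11788, 2019.
\bibitem{Hol} J. M. Hollerbach. Dynamic scaling of manipulator trajectories. \emph{J. Dyn. Syst. Meas. Control} 106 (1984), 102--106.
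\bibitem{JS} N. Juillet and M. Sigalotti. Pliability, or the Whitney extension theorem for curves in Carnot groups. \emph{Anal. PDE} 10 (2017), 1637--1661.
\bibitem{Liz} D. A. Liz\'arraga. Obstructions to the existence of universal stabilizers for smooth control systems. \emph{Math. Control Signals Systems} 16 (2004), 255--277.
\bibitem{Mon} R. Montgomery. \emph{A Tour of Subriemannian Geometries, Their Geodesics and Applications}. American Mathematical Society, 2002.
\bibitem{MS} P. Morin and C. Samson. Practical stabilization of driftless systems on Lie groups: the transverse function approach. \emph{IEEE Trans. Automat. Control} 48 (2003), 1496--1508.
\bibitem{MuS} R. M. Murray and S. S. Sastry. Nonholonomic motion planning: steering using sinusoids. \emph{IEEE Trans. Automat. Control} 38 (1993), 700--716.
\bibitem{SS} L. Sacchelli and M. Sigalotti. On the Whitney extension property for continuously differentiable horizontal curves in sub-Riemannian manifolds. arXiv:1708.02795, 2017.
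\bibitem{Son} E. D. Sontag. Control of systems without drift via generic loops. \emph{IEEE Trans. Automat. Control} 40 (1995), 1210--1219.
\bibitem{US} V. Utkin and J. Shi. Integral sliding mode in systems operating under uncertainty conditions. \emph{Proc. 35th IEEE Conference on Decision and Control}, 1996, 4591--4596.
\end{thebibliography}

\appendix

\section{Logarithm of an endpoint}\label{app:log}

\begin{proof}[Proof of Lemma \ref{lem:log}]
Let $f(x)=x/(1-e^{-x})=1+x/2+O(x^2)$. Define $\Omega_\rho[Y]$ as the value at time $1$ of the solution of
\[
\dot\Omega=f(\ad^\rho_\Omega)Y,\qquad \Omega(0)=0 .
\]
The bracket is polynomial in $\rho$, and $f$ is analytic near $0$. Hence, for small $\Lambda_0$, for $|\Omega|,|\Omega'|\le2\Lambda_0$ and for $\rho,\rho'\in[0,1]$,
\[
\|f(\ad^\rho_\Omega)\|\le\tfrac32,\qquad
\|f(\ad^\rho_\Omega)-f(\ad^{\rho'}_{\Omega'})\|\le C\big(|\rho-\rho'|\,|\Omega|+|\Omega-\Omega'|\big).
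\]
The first bound gives existence on $[0,1]$ with $|\Omega|\le2\Lambda$. The second bound and Gronwall's inequality give \eqref{eq:logB}.

For $\rho>0$, the curve $\widetilde\Omega=\delta_\rho\Omega$ solves $\dot{\widetilde\Omega}=f(\ad_{\widetilde\Omega})\delta_\rho Y$. By the formula for the differential of the exponential map, $\exp\widetilde\Omega$ has body velocity $\delta_\rho Y$. The same computation in $G_0$ completes \eqref{eq:logA}. Finally, $\Omega(\sigma)=\int_0^\sigma Y+O(\Lambda^2)$, and substituting this into the differential equation gives \eqref{eq:logC}. In the stratified case the equation does not depend on $\rho$.
\end{proof}

\section{The separating subgroup}\label{app:pol}

We use the following facts about a covector $\lambda$ on the Lie algebra $\g_0$ of a simply connected nilpotent group \cite[Sections 1.3 and 3.1]{CG}. Let $\mathfrak n_1\subset\dots\subset\mathfrak n_n=\g_0$ be ideals with $\dim\mathfrak n_i=i$, and put
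\[
\mathfrak r_i=\{y\in\mathfrak n_i:\lambda([y,\mathfrak n_i]_0)=0\},\qquad \pp=\sum_i\mathfrak r_i .
\]
\begin{enumerate}
\item[(a)] (Vergne) The space $\pp$ is a subalgebra, and it is a maximal isotropic subspace for the form $\lambda([\cdot,\cdot]_0)$.
\item[(b)] (Pukanszky) We have $\{\lambda\circ\Ad_k:k\in\exp\pp\}=\lambda+\pp^\perp$, where $\pp^\perp$ is the annihilator of $\pp$.
\item[(c)] The coadjoint stabilizer of $\lambda$ is $\exp\mathfrak r_n$, which lies in $\exp\pp$.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:pol}]
List bases of $\vv_s,\vv_{s-1},\dots,\vv_1$ in this order, and let $\mathfrak n_i$ be the span of the first $i$ vectors. These are dilation-invariant ideals. Since $\lambda\circ\delta_\rho=\rho^s\lambda$, each $\mathfrak r_i$ is dilation-invariant, and so is $\pp$. The vector $Z$ is central, so $Z\in\mathfrak r_n\subset\pp$.

Suppose that no vector $y$ as in the lemma exists for some $x\in G_0$. Then $\lambda-\lambda\circ\Ad_x$ annihilates $\pp\cap\Ad_x^{-1}\pp$. The annihilator of an intersection is the sum of the annihilators, so
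\[
\lambda+\pi=(\lambda+\pi')\circ\Ad_x\qquad\text{for some }\pi,\pi'\in\pp^\perp .
\]
By (b), $\lambda\circ\Ad_k=\lambda\circ\Ad_{k'x}$ for some $k,k'\in\exp\pp$. Thus $k'xk^{-1}$ stabilizes $\lambda$, and (c) gives $x\in\exp\pp$.
\end{proof}

\end{document}
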